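\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\mi}{\textup{I}}
\newcommand{\ent}{\textup{H}}
\newcommand{\Reg}{\bE[\textnormal{Regret}(T)]}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Scale-Free Information-Theoretic Analysis\\ of Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper strengthens the rate-distortion bound of Gouverneur et al.~\cite{GROS25} on the Bayesian regret of Thompson Sampling. That bound quantizes the optimal action at a resolution that must shrink with the horizon $T$, so its entropy term grows with $T$. We show that it is enough to quantize at a constant fraction of the current uncertainty. For an arbitrary, possibly nonlinear, reward class with total sensitivity $\Lambda$, information ratio $\Gamma$ and pseudo-dimension $D$, this gives regret $O(\sqrt{\Gamma D T\log\Lambda})$ for every prior, with no covering number, continuity assumption or factor $\log T$. In terms of the sensitivity alone, the regret is $O(\Lambda\sqrt{T\log\Lambda})$. We prove a matching lower bound for Thompson Sampling, including the logarithm.
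\end{abstract}

\begin{IEEEkeywords}
bandit problems, Thompson Sampling, information ratio, rate-distortion, total sensitivity.
\end{IEEEkeywords}

\section{Introduction}

In a bandit problem, an agent repeatedly chooses an action and observes only the reward of that action. Each choice therefore determines both what the agent earns and what it learns. Performance is measured by the \emph{regret}, the reward lost over $T$ rounds by not knowing the best action in advance. Thompson Sampling (TS)~\cite{Thompson} handles this trade-off by drawing an environment from the posterior and acting as if it were the true one.

Russo and Van Roy~\cite{RVR16} bounded the Bayesian regret of TS through the \emph{information ratio} and the entropy of the optimal action $A^\star$. Dong and Van Roy~\cite{DVR18} replaced $A^\star$ by a quantized statistic. Gouverneur, Rodr\'iguez-G\'alvez, Oechtering and Skoglund~\cite[Theorem 1]{GROS25} carried this argument to infinite action spaces and obtained
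\begin{equation}\label{eq:source}
\Reg\le\sqrt{\tilde\Gamma\,T\,\ent(A^\star_\varepsilon)}+\varepsilon T,
\end{equation}
where $A^\star_\varepsilon$ is a quantization of $A^\star$ with distortion $\varepsilon$ and $\tilde\Gamma$ bounds the associated information ratio. The second term is $O(\sqrt T)$ only if $\varepsilon=O(T^{-1/2})$, and on a continuous space the entropy then typically diverges. Analyses based on the eluder dimension~\cite{RVR14} or the lifted information ratio~\cite{Neu} also use covers that become finer as $T$ grows. The resulting factor $\sqrt{\log T}$ has been removed for other algorithms in linear bandits: a two-step variant of TS, under a continuity condition on the random rewards~\cite{GROS24}, and phased elimination~\cite{Wang}.

In this work, we remove it for ordinary TS without assuming linearity. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:relative} shows that a bound of the form~\eqref{eq:source} survives when the statistic is allowed an additional distortion equal to a quarter of the current uncertainty.
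\item Theorem~\ref{thm:main} constructs such statistics for every reward class of finite total sensitivity $\Lambda$. The term $\varepsilon T$ disappears, and the entropy is replaced by a quantity that does not depend on $T$. In particular, the regret in \emph{each} round $t$ is $O(\Lambda\sqrt{\log\Lambda/t})$.
\item Theorem~\ref{thm:lower} shows that $\Lambda\sqrt{T\log\Lambda}$ is the exact worst-case order of the regret of TS. Proposition~\ref{prop:threshold} shows that the information ratio and the pseudo-dimension alone cannot give a sublinear bound.
\end{itemize}

\section{Preliminaries}

\subsection{General Notation}

Logarithms are natural, and $\ent$ and $\mi$ denote entropy and mutual information. The letters $C$ and $c$ stand for positive universal constants that may change between occurrences. A prior is \emph{finite} if its support is finite. We use the standard bound $\ent(M)\le\log(e(1+\bE M))$ for a nonnegative integer random variable $M$.

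\subsection{Problem setup}

The action space $\cA$ and the parameter space $\cO$ are standard Borel spaces. A parameter $\Theta$ is drawn from a known prior $\bP_\Theta$. In round $t$, the agent uses the history $H^t=(A_s,R_s)_{s<t}$ to choose an action $A_t$, and receives a reward $R_t$. Given the past, $A_t=a$ and $\Theta=\theta$, the reward has a jointly measurable density $\mathsf p(\cdot|a,\theta)$ with respect to a fixed $\sigma$-finite measure $\lambda$. Its mean is $\mu(a,\theta)$ and its second moment is at most $1$. Up to scaling, this covers Bernoulli rewards and Gaussian rewards with bounded means.

We fix a measurable map $\pi_\star$ such that $\pi_\star(\theta)$ maximizes $\mu(\cdot,\theta)$, and set $A^\star=\pi_\star(\Theta)$. The Bayesian regret is
\[
\Reg=\sum_{t=1}^T r_t,\qquad r_t\coloneqq\bE[\mu(A^\star,\Theta)-\mu(A_t,\Theta)].
\]

\subsection{Thompson Sampling algorithm}

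Let $Q_t$ be the law of $\Theta$ given $H^t$. In round $t$, TS draws $\hat\Theta_t\sim Q_t$ and plays $A_t=\pi_\star(\hat\Theta_t)$. We write $r_t(Q)$ for the value of $r_t$ under TS when the prior is $Q$. All statistics introduced below belong to the analysis only.

\subsection{Notation Specific to Bandit Problems}

For a finite prior $Q$, the subscript $Q$ refers to a single round in which $\Theta\sim Q$, the action $A$ is an independent copy of $A^\star$, and $R$ is the reward of $A$. Let $Q^\star$ be the law of $A^\star$. A \emph{statistic} $W$ is a function of $\Theta$. We define
\[
\Delta(Q)\coloneqq\bE_Q[\mu(A^\star,\Theta)-\mu(A,\Theta)],\qquad
V(Q)\coloneqq\sum_aQ^\star(a)\Var_Q\big(\mu(a,\Theta)\big),\qquad
\mi_Q(W)\coloneqq\mi(W;A,R).
\]
If two densities $f,f'$ have second moments at most $1$, the Cauchy--Schwarz inequality bounds the squared difference of their means by
$\int r^2(\sqrt f+\sqrt{f'})^2\,\mathrm d\lambda\int(\sqrt f-\sqrt{f'})^2\,\mathrm d\lambda\le4D_{\rm KL}(f\|f')$.
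Applying this to the reward laws with and without conditioning on $W$ gives
\begin{equation}\label{eq:varinfo}
\sum_aQ^\star(a)\Var_Q\big(\bE_Q[\mu(a,\Theta)\mid W]\big)\le4\,\mi_Q(W).
\end{equation}

\section{Information Ratio and Sensitivity}

We describe a reward class by three numbers, none of which involves a metric on $\cA$ or $\cO$.

The first is the information ratio in its variance form. We let $\Gamma$ be any number such that
\[
\Delta(Q)^2\le\Gamma\,V(Q)\qquad\text{for every finite prior }Q.
\]
With Gaussian noise of variance $\sigma^2$ we have $\mi_Q(A^\star)\le V(Q)/(2\sigma^2)$. In that case, any prior-independent bound on the ratio of~\cite{RVR16}, divided by $2\sigma^2$, is a valid $\Gamma$.

The second is the \emph{total sensitivity} of Langberg and Schulman~\cite{LS10}, applied to the class of differences $\cG=\{\mu(\cdot,\theta)-\mu(\cdot,\theta'):\theta,\theta'\in\cO\}$. For $\varepsilon\ge0$, let
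\begin{equation}\label{eq:sens}
\Lambda_\varepsilon\coloneqq\sup_\nu\sum_a\nu(a)\sup_{g\in\cG}\frac{g(a)^2}{\varepsilon^2+\|g\|_\nu^2},
\qquad\|g\|_\nu^2\coloneqq\sum_a\nu(a)g(a)^2.
\end{equation}
Here $\nu$ ranges over finitely supported distributions on $\cA$, the sums run over its support, and $0/0=0$. The main case is $\varepsilon=0$. This quantity is a relative of the decoupling coefficient~\cite{Zhang}. Since $\Delta(Q)=\bE_Q[\mu(A^\star,\Theta)-\mu(A^\star,\Theta')]$ for an independent copy $\Theta'$ of $\Theta$, the Cauchy--Schwarz inequality shows that $\Gamma=2\Lambda_0$ is always valid.

For a vector space of functions, the inner supremum in~\eqref{eq:sens} at $\varepsilon=0$ equals $\sum_je_j(a)^2$, where $(e_j)$ is an orthonormal basis of the space in $L_2(\nu)$. Hence
\begin{equation}\label{eq:compare}
\Lambda_0\le\kappa^2m\quad\text{if each }g\in\cG\text{ satisfies }|f|\le|g|\le\kappa|f|\text{ for some }f\text{ in a fixed $m$-dimensional space.}
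\end{equation}

The third is the \emph{pseudo-dimension}, that is, the VC dimension of the functions $(a,y)\mapsto\mathbf 1\{\mu(a,\theta)\ge y\}$, $\theta\in\cO$. We let $D\in\{1,2,\dots,\infty\}$ be an upper bound on it. By Sauer's lemma~\cite{AB99}, these functions form at most $(N+1)^D$ patterns on any $N$ pairs $(a,y)$.

\section{Main Results}

In this section, we first prove a general bound for statistics with relative distortion, and then construct such statistics. Working at a resolution proportional to the current error is the idea behind local entropy in statistics~\cite{LeCam}. Potentials other than the entropy were used in the analysis of TS in~\cite{LS19}.

Let $\Psi\ge\Delta$ be a real-valued function on finite priors, Borel on the priors supported in any fixed finite set. It measures the agent's uncertainty. Fix $\tilde\Gamma,\varepsilon\ge0$ and a measurable $h:\cO\to\bR_+$, and put $\bar h=\bE[h(\Theta)]$. We ask that, for each finite prior $Q$ with support $S$, there be a statistic $W$ and a concave function $\ell$ on the priors on $S$ that meet three requirements:
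\begin{enumerate}[label=(\roman*)]
\item The entropy satisfies $\ent_Q(W)\le\bE_Q[h(\Theta)]$.
\item The distortion satisfies $\ell(Q)\le\varepsilon+\Psi(Q)/4$.
\item Every prior $P$ on $S$ satisfies $\Psi(P)\le\ell(P)+\sqrt{\tilde\Gamma\,\mi_P(W)}$.
\end{enumerate}
These requirements concern finite priors only. The following proposition lets us pass to arbitrary ones.

\begin{proposition}\label{prop:finite}
Let $\theta_1,\theta_2,\dots$ be independent draws from $\bP_\Theta$, and let $P_N$ be the empirical law of the first $N$. Then $r_t(\bP_\Theta)\le\liminf_N\bE[r_t(P_N)]$ for every $t$.
\end{proposition}

\begin{proof}
Given sampled parameters $\hat\theta_1,\dots,\hat\theta_t$ and rewards $y_1,\dots,y_{t-1}$, let $L_s(\vartheta)=\prod_{i<s}\mathsf p(y_i|\pi_\star(\hat\theta_i),\vartheta)$. For any prior $Q$,
\[
r_t(Q)=\int\big(\mu(\pi_\star(\theta),\theta)-\mu(\pi_\star(\hat\theta_t),\theta)\big)\,L_t(\theta)\prod_{s=1}^t\frac{L_s(\hat\theta_s)}{\int L_s\,\mathrm dQ}\;
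\mathrm dQ^{\otimes(t+1)}(\theta,\hat\theta_1,\dots,\hat\theta_t)\,\mathrm d\lambda^{\otimes(t-1)}(y).
\]
The integrand is nonnegative. We set it to zero when a denominator is $0$ or $\infty$, since such histories have probability zero.

For $Q=P_N$, the integral over the parameters is an average over $N^{t+1}$ tuples of indices. Keep only the tuples with distinct entries, whose proportion tends to $1$. By exchangeability, each contributes the same expectation as $(\theta,\hat\theta_1,\dots,\hat\theta_t)=(\theta_1,\dots,\theta_{t+1})$. Given these variables and $y$, the strong law of large numbers gives $\int L_s\,\mathrm dP_N\to\int L_s\,\mathrm d\bP_\Theta$ almost surely. Fatou's lemma completes the proof.
\end{proof}

\begin{theorem}\label{thm:relative}
Under requirements (i)--(iii), for every prior and every $T$, the regret of TS satisfies
\[
\Reg\le6\sqrt{\tilde\Gamma\,T\,\bar h}+3\varepsilon T.
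\]
If $\Psi$ is concave, then also $r_t\le4\sqrt{\tilde\Gamma\bar h/t}+2\varepsilon$ for every $t$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:finite} and Jensen's inequality, we may assume that the prior is finite. Put $\psi_t=\bE[\Psi(Q_t)]$, so that $0\le r_t\le\psi_t$.

Fix a round $s$ and a nonempty finite set $J$ of rounds $t\ge s$. Condition on $H^s$, and take the $W$ and $\ell$ associated with $Q_s$. The posteriors form a martingale and $\ell$ is concave, so $\bE[\ell(Q_t)\mid H^s]\le\ell(Q_s)$. The chain rule gives $\sum_{t\in J}\bE[\mi_{Q_t}(W)\mid H^s]\le\ent_{Q_s}(W)$. Requirements (i)--(iii) and the Cauchy--Schwarz inequality now yield
\[
\frac1{|J|}\sum_{t\in J}\bE[\Psi(Q_t)\mid H^s]\le\varepsilon+\frac{\Psi(Q_s)}4+\sqrt{\frac{\tilde\Gamma\,\bE_{Q_s}[h(\Theta)]}{|J|}}.
\]
Taking expectations, we obtain
\begin{equation}\label{eq:block}
\frac1{|J|}\sum_{t\in J}\psi_t\le\varepsilon+\frac{\psi_s}4+\sqrt{\frac{\tilde\Gamma\bar h}{|J|}}.
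\end{equation}

Let $x_j$ be the average of $\psi_t$ over $J_j=\{2^j,\dots,2^{j+1}-1\}$. With $s=1$ and $J=\{1\}$, inequality~\eqref{eq:block} gives $x_0\le\frac43(\varepsilon+\sqrt{\tilde\Gamma\bar h})$. With $J=J_{j+1}$ and a round $s\in J_j$ such that $\psi_s\le x_j$, it gives $x_{j+1}\le\varepsilon+x_j/4+\sqrt{\tilde\Gamma\bar h\,2^{-j-1}}$. By induction,
\[
x_j\le\tfrac43\varepsilon+\tfrac85\sqrt{\tilde\Gamma\bar h\,2^{-j}}.
\]
Summing $2^jx_j$ over $0\le j\le\log_2T$ proves the first claim. If $\Psi$ is concave, then $\psi_t$ is nonincreasing. For $t\in J_{j+1}$ we then have $\psi_t\le x_j$ and $2^j>t/4$. Together with the bound on $x_0$, this proves the second claim.
\end{proof}

To recover~\eqref{eq:source}, take $\Psi=\Delta$, $W=A^\star_\varepsilon$ and $\ell\equiv\varepsilon$. After discarding null cells, let $h(\theta)$ be minus the logarithm of the prior probability of the cell containing $\pi_\star(\theta)$, so that $\bar h=\ent(A^\star_\varepsilon)$. Requirement (iii) follows from~\cite[Proposition 2]{GROS25} whenever the bound $\tilde\Gamma$ holds for all priors, as it does in the applications given there. Under that condition, \eqref{eq:source} is, up to constants, the case of Theorem~\ref{thm:relative} that makes no use of the term $\Psi(Q)/4$.

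The proof also allows several statistics. If the last term in (iii) is $\sum_i\sqrt{\tilde\Gamma_i\mi_P(W_i)}$, with $\ent_Q(W_i)\le h_i$ for constants $h_i$, then $\sqrt{\tilde\Gamma\bar h}$ is replaced throughout by $\sum_i\sqrt{\tilde\Gamma_ih_i}$.

We next choose the measure of uncertainty. For a finite prior $Q$ with support $S$, a \emph{band} consists of functions $\hat\mu$ and $u\ge0$ on $\pi_\star(S)$ and $\rho\ge0$ on $S$ such that
\[
|\mu(a,\theta)-\hat\mu(a)|\le u(a)\rho(\theta)\qquad\text{for all }a\in\pi_\star(S),\ \theta\in S.
\]
The \emph{width} of $Q$ is
\[
\Phi(Q)\coloneqq\min_{\text{bands}}\bE_Q\big[u(A^\star)^2+\rho(\Theta)^2\big].
\]
The minimum exists by compactness. A band for a mixture is a band for each component, and the objective is linear in $Q$, so $\Phi$ is concave. Since $A$ and $A^\star$ have the same law, we may subtract $\hat\mu$ in the definition of $\Delta$. This gives $\Delta(Q)\le\bE_Q[(u(A^\star)+u(A))\rho(\Theta)]$, and hence $\Delta\le\Phi$.

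The key step is to show that the mean rewards of a few actions, known to a precision proportional to the current band, determine a narrower band.

\begin{proposition}\label{prop:statistic}
Let $\varepsilon\ge0$, let $\max\{2,\Lambda_\varepsilon\}\le\Lambda<\infty$, and let $k\ge1$ be an integer. For every finite prior $Q$ with support $S$, there are a statistic $W$ and nonnegative concave functions $\ell_1,\ell_2$ on the priors on $S$ such that
\begin{gather}
\ent_Q(W)\le C\min\{D,k\Lambda\}\,(k+\log\Lambda),\label{eq:ent}\\
\ell_1(Q)\le3\sqrt\Lambda\,\varepsilon+2^{-k/2}\Phi(Q)/\sqrt\Lambda,\qquad\ell_2(Q)\le2^{-k/2}\Phi(Q),\label{eq:dist}
\end{gather}
and, for every prior $P$ on $S$,
\begin{align}
\sqrt{V(P)}&\le2\sqrt{\mi_P(W)}+\ell_1(P)+\ell_2(P),\label{eq:V}\\
\Phi(P)&\le\sqrt\Lambda\,\big(2\varepsilon+6\sqrt{\mi_P(W)}+3\ell_1(P)\big)+2\ell_2(P).\label{eq:Phi}
\end{align}
\end{proposition}

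\begin{proof}
All actions in this proof lie in $\pi_\star(S)$. Put $\phi=\Phi(Q)$. If $\phi=0$, their mean rewards do not depend on $\theta\in S$, and a constant $W$ with $\ell_1=\ell_2=0$ works.

Suppose that $\phi>0$, and take an optimal band. Since $(u,\rho)$ can be rescaled to $(\beta u,\rho/\beta)$, both second moments equal $\phi/2$. Replacing $u^2$ by $u^2+\phi/2$ gives a band with
\[
u^2\ge\phi/2,\qquad\bE_Q[u(A^\star)^2]=\phi,\qquad\bE_Q[\rho(\Theta)^2]=\phi/2.
\]
Define the distribution $\nu(a)=u(a)^2Q^\star(a)/\phi$, and write $\tilde g=g/u$ for $g\in\cG$. Let $n=\lceil4\Lambda\rceil\le9\Lambda/2$ and $\eta=2n\varepsilon^2/\phi$.

\emph{Step 1: a few actions control most of the others.} Say that a list of actions \emph{controls} $a$ if
\[
\tilde g(a)^2\le\eta+\sum_{b\text{ in the list}}\tilde g(b)^2\qquad\text{for all }g\in\cG.
\]
Given any list $a_1,\dots,a_n$, apply~\eqref{eq:sens} to the distribution that gives entry $j$ a weight proportional to $u(a_j)^{-2}$. Since $\sum_ju(a_j)^{-2}\le2n/\phi$, we get
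\[
\sum_{i=1}^n\sup_{g\in\cG}\frac{\tilde g(a_i)^2}{\eta+\sum_{j=1}^n\tilde g(a_j)^2}\le\Lambda.
\]
An entry that is not controlled by the other $n-1$ entries contributes more than $1/2$. There are therefore at most $2\Lambda\le n/2$ such entries.

Draw the entries independently from any distribution $\nu'$. By symmetry, the last entry is controlled by the others with probability at least $1/2$. Hence some list of $n-1$ actions controls a set of $\nu'$-probability at least $1/2$. We apply this fact to $\nu$, then to $\nu$ conditioned on the actions not yet controlled, and so on, at most $k$ times. This leave-one-out halving is borrowed from active learning~\cite{KLMZ}. It produces sets $F$ and $B$ with $|F|\le kn$, $\nu(B)\le2^{-k}$ and
\begin{equation}\label{eq:control}
\tilde g(a)^2\le\eta+n\max_{b\in F}\tilde g(b)^2\qquad\text{for all }a\notin B,\ g\in\cG.
\end{equation}

\emph{Step 2: the statistic.} Let $\gamma^2=2^{-k}\phi/(n\Lambda)$, and define
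\[
W=\left(\left\lfloor\frac{\mu(b,\Theta)-\hat\mu(b)}{\gamma\,u(b)}\right\rfloor\right)_{b\in F},
\qquad M=\left\lceil\frac{\rho(\Theta)}\gamma\right\rceil.
\]
We have $\bE_QM\le1+\sqrt{2^kn\Lambda}$. Given $M$, each coordinate of $W$ lies in $\{-M,\dots,M\}$, so $W$ takes at most $(2M+1)^{|F|}$ values. It is also determined by $2M|F|$ comparisons of the form $\mu(b,\Theta)\ge y$, so it takes at most $(2M|F|+1)^D$ values. The inequality $\ent_Q(W)\le\ent_Q(M)+\ent_Q(W|M)$ and Jensen's inequality give~\eqref{eq:ent}.

\emph{Step 3: the variance.} Define
\[
\ell_1(P)=\sqrt{(\eta+n\gamma^2)\,\bE_P[u(A^\star)^2]},\qquad
\ell_2(P)=\sqrt{\bE_P[u(A^\star)^2\mathbf 1\{A^\star\in B\}]\;\bE_P[\rho(\Theta)^2]}.
\]
Both are geometric means of nonnegative affine functions of $P$, and so are concave. Moreover, $\ell_1(Q)^2=2n\varepsilon^2+2^{-k}\phi^2/\Lambda$ and $\ell_2(Q)^2=\nu(B)\phi^2/2$, which proves~\eqref{eq:dist}.

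Let $V_1(P)$ be the part of the sum defining $V(P)$ that comes from actions outside $B$. By~\eqref{eq:control}, two parameters with the same value of $W$ satisfy
\[
(\mu(a,\theta)-\mu(a,\theta'))^2\le(\eta+n\gamma^2)\,u(a)^2\qquad\text{for all }a\notin B.
\]
The law of total variance and~\eqref{eq:varinfo} therefore give
\begin{equation}\label{eq:V1}
V_1(P)\le\ell_1(P)^2+4\,\mi_P(W).
\end{equation}
For $a\in B$ we use $\Var_P(\mu(a,\Theta))\le u(a)^2\bE_P[\rho(\Theta)^2]$. Thus $V(P)\le V_1(P)+\ell_2(P)^2$, and~\eqref{eq:V} follows.

\emph{Step 4: a band for $P$.} Put $w=P^\star(B^c)$. If $w=0$, the original band gives $\Phi(P)\le2\ell_2(P)$ after rescaling. Otherwise, let $\nu'=P^\star(\cdot|B^c)$. For independent $\Theta,\Theta'\sim P$, we have $\bE\|\mu(\cdot,\Theta)-\mu(\cdot,\Theta')\|_{\nu'}^2=2V_1(P)/w$. So there is a $\theta_0$ with $\bE_P\|\mu(\cdot,\Theta)-\mu(\cdot,\theta_0)\|_{\nu'}^2\le2V_1(P)/w$. On the supports of $P^\star$ and $P$, set
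\begin{align*}
u_1(a)^2&=\mathbf 1\{a\notin B\}\sup_{g\in\cG}\frac{g(a)^2}{\varepsilon^2+\|g\|^2_{\nu'}},&
\rho_1(\theta)^2&=\varepsilon^2+\|\mu(\cdot,\theta)-\mu(\cdot,\theta_0)\|_{\nu'}^2,\\
u_2(a)&=\mathbf 1\{a\in B\}\,u(a),&\rho_2(\theta)&=\rho(\theta).
\end{align*}
Take the center $\mu(\cdot,\theta_0)$ outside $B$ and the center $\hat\mu$ on $B$. For any $\beta_1,\beta_2>0$, the functions $\sqrt{\beta_1u_1^2+\beta_2u_2^2}$ and $\sqrt{\rho_1^2/\beta_1+\rho_2^2/\beta_2}$ complete this center to a band for $P$. By~\eqref{eq:sens}, $\bE_P[u_1(A^\star)^2]\le w\Lambda$. Optimizing over $\beta_1$ and $\beta_2$ yields
\[
\Phi(P)\le2\sqrt{w\Lambda\,\big(\varepsilon^2+2V_1(P)/w\big)}+2\ell_2(P)
\le\sqrt\Lambda\,\big(2\varepsilon+3\sqrt{V_1(P)}\big)+2\ell_2(P).
\]
Inserting~\eqref{eq:V1} proves~\eqref{eq:Phi}.
\end{proof}

Combining this construction with Theorem~\ref{thm:relative} gives our main result.

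\begin{theorem}\label{thm:main}
Let $\varepsilon\ge0$ and $\max\{2,\Lambda_\varepsilon\}\le\Lambda<\infty$. For every prior and all $T,t\ge1$, TS satisfies
\begin{align}
\Reg&\le C\sqrt{\Gamma\,T\min\{D,\Lambda\log\Lambda\}\log\Lambda}+C\sqrt{\Gamma\Lambda}\,\varepsilon T,\label{eq:mainA}\\
r_t&\le C\sqrt{\frac{\Lambda\min\{D,\Lambda\}\log\Lambda}{t}}+C\Lambda\varepsilon.\label{eq:mainB}
\end{align}
In particular, if $\Lambda\ge\max\{2,\Lambda_0\}$, then
\[
\Reg\le C\min\{\sqrt{\Gamma D},\,\Lambda\}\sqrt{T\log\Lambda}.
\]
\end{theorem}

\begin{proof}
For~\eqref{eq:mainB}, apply Proposition~\ref{prop:statistic} with $k=9$, and take $\Psi=\Phi$ and $\ell=\sqrt\Lambda(2\varepsilon+3\ell_1)+2\ell_2$. By~\eqref{eq:dist},
\[
\ell(Q)\le11\Lambda\varepsilon+5\cdot2^{-9/2}\,\Phi(Q)\le11\Lambda\varepsilon+\Phi(Q)/4.
\]
By~\eqref{eq:ent} and~\eqref{eq:Phi}, requirements (i)--(iii) hold with $h=C\min\{D,\Lambda\}\log\Lambda$, tolerance $11\Lambda\varepsilon$ and $\tilde\Gamma=36\Lambda$. Since $\Phi$ is concave, the second part of Theorem~\ref{thm:relative} applies.

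For~\eqref{eq:mainA}, take $k=\lceil\log_2(784\Lambda)\rceil$. Put $\Psi_0=\sqrt V+\Phi/\sqrt\Lambda$ and $\ell_0=2\varepsilon+4\ell_1+3\ell_2$. Proposition~\ref{prop:statistic} gives
\begin{equation}\label{eq:Psi0}
\begin{gathered}
\ent_Q(W)\le C\min\{D,\Lambda\log\Lambda\}\log\Lambda,\\
\ell_0(Q)\le14\sqrt\Lambda\,\varepsilon+\frac{\Phi(Q)}{4\sqrt\Lambda},\qquad
\Psi_0(P)\le\ell_0(P)+8\sqrt{\mi_P(W)}.
\end{gathered}
\end{equation}
The function $\Psi=\sqrt\Gamma\,\Psi_0$ dominates $\Delta$. Theorem~\ref{thm:relative}, with $\ell=\sqrt\Gamma\,\ell_0$ and $\tilde\Gamma=64\Gamma$, gives~\eqref{eq:mainA}. The last claim follows by setting $\varepsilon=0$ in both bounds and summing~\eqref{eq:mainB} over $t$.
\end{proof}

\section{Lower Bounds}

Finite sensitivity is a stronger condition than a bounded information ratio. We first show that it cannot simply be dropped, and then that the dependence on it is sharp. In this section, rewards are Gaussian with variance $1/2$.

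Fix a policy, and let $\bE_0$ denote expectation when all mean rewards are zero. Consider two models whose means at the chosen action are $m$ and $m'$. Under $\bE_0$, the product of their one-round likelihood ratios has conditional expectation $e^{2mm'}$. Suppose further that $L_1,\dots,L_N$ are likelihood ratios of the whole history with $\bE_0[L_z^2]\le K$, and that $T_1,\dots,T_N\ge0$ are counts that sum to $T$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:count}
\frac1N\sum_{z=1}^N\bE_0[L_zT_z]\le T\sqrt{K/N}.
\end{equation}

\begin{proposition}\label{prop:threshold}
For all integers $N\ge5$ and $T\ge\log N$, there is a problem with $\Gamma=24$, $D=2$ and $\Lambda_0\le N$ on which every policy has $\Reg\ge\sqrt{T\log(N/4)/32}$.
\end{proposition}

\begin{proof}
We use noisy binary search. Let $\cA=\cO=\{1,\dots,N\}$ with the uniform prior, let $8T\delta^2=\log(N/4)$, and set $\mu(a,\theta)=2\delta\mathbf 1\{a=\theta\}+\delta\sgn(a-\theta)$. Then $\Lambda_0\le N$ by~\eqref{eq:compare}. The sets $\{\theta:\mu(a,\theta)\ge y\}$ are intervals, and three intervals produce fewer than eight patterns, so $D=2$ is valid.

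By antisymmetry, $\Delta(Q)=2\delta\,\bP(\Theta\ne\Theta')$ for independent draws from $Q$. If three independent draws are not all equal, playing their median separates the means of the other two by at least $\delta$. Hence $V(Q)\ge\delta^2\bP(\Theta\neq\Theta')/6$, and $\Gamma=24$ is valid.

Finally, $\bE_0[L_\theta^2]\le e^{8T\delta^2}=N/4$. By~\eqref{eq:count}, the optimal action is played at most $T/2$ times in expectation, and every other action loses at least $\delta$.
\end{proof}

Thus the factor $\log\Lambda$ in the bound $C\sqrt{\Gamma DT\log\Lambda}$ is needed even when $\Gamma$ and $D$ are constants. With $N=\lfloor e^T\rfloor$, the regret is linear in $T$.

\begin{theorem}\label{thm:lower}
For every $\Lambda\ge C$ and every $T\ge(\Lambda\log\Lambda)^2$, there is a problem with $\Lambda_0\le\Lambda$ on which TS has
\[
\Reg\ge c\,\Lambda\sqrt{T\log\Lambda}.
\]
\end{theorem}

\begin{proof}
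We hide a linear bandit of dimension $m$ behind a mask that has entropy of order $m\log m$ but sensitivity $O(m)$. Let $p$ be a sufficiently large prime, and put
\[
m=p^2,\qquad q=\lceil\sqrt p\,\rceil,\qquad n=p^8\le q^{16},\qquad M=\lfloor q^{m/8}\rfloor.
\]

\emph{Step 1: the masks.} Draw $\xi_i(x)$, for $1\le i\le M$ and $1\le x\le n$, independently and uniformly from $\{\pm(1+j/q):0\le j<q\}$. Write $F_j(\xi)=\xi+2j\sgn\xi$. Call a pair $i\ne i'$ \emph{close on} $X\subseteq\{1,\dots,n\}$ if $\xi_i$ and $\xi_{i'}$ agree on at least half of $X$. We claim that the following hold with positive probability:
\begin{enumerate}[label=(\alph*)]
\item $\frac1n\sum_xF_j(\xi_i(x))F_j(\xi_{i'}(x))\le1/\log M$ for all $i\ne i'$ and $0\le j\le9$.
\item For every $X$ with $|X|\ge m$, at most $10^4$ unordered pairs are close on $X$.
\end{enumerate}
The summands in (a) are independent, centered and bounded by $400$. By Hoeffding's inequality, (a) fails with probability at most $10M^2\exp(-cn/\log^2M)$, which tends to zero as $p\to\infty$.

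For (b), a given pair is close on $X$ with probability at most $(2/\sqrt q)^{|X|}$. These events are independent along the edges of a forest on $\{1,\dots,M\}$, as one sees by removing leaves. The probability that, for some $X$ with $|X|\ge m$, the close pairs contain a forest with $68$ edges is therefore at most
\[
\sum_{k\ge m}n^kM^{136}(2/\sqrt q)^{68k}\le\sum_{k\ge m}(2^{68}/q)^k,
\]
which also tends to zero. A graph without such a forest has at most $134$ non-isolated vertices, and hence fewer than $10^4$ edges. We fix masks satisfying (a) and (b).

\emph{Step 2: the problem.} Let $\cY$ be the set of the $p^{10}$ polynomials of degree at most $9$ over $\mathbb F_p$, and let $\alpha(y,z)$ count the points at which $y$ and $z$ agree. This is the inner product of the indicators of their graphs in $\bR^m$, as in DeVore's construction~\cite{DeVore}. It equals $p$ if $y=z$, and is at most $9$ otherwise.

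Actions are pairs $(x,y)\in\{1,\dots,n\}\times\cY$. Parameters are triples $\theta=(i,z,x_0)\in\{1,\dots,M\}\times\cY\times\{1,\dots,n\}$, with the uniform prior. With $800\,T\delta^2=\log M$, define
\[
\mu((x,y),\theta)=\begin{cases}\delta\,F_{\alpha(y,z)}(\xi_i(x)),&y\ne z,\\ \delta\,(2p+1),&y=z,\end{cases}
\qquad\pi_\star(\theta)=(x_0,z).
\]
We assume that $T\ge\log^2M$, which implies $\mu^2\le1/2$. The coordinate $x_0$ only breaks ties and does not affect the rewards. Hence TS chooses $x$ uniformly, independently of $y$ and of the history.

\emph{Step 3: the sensitivity is $O(m)$.} Since $\Lambda_0$ is invariant under scaling, take $\delta=1$ in this step. Fix $\nu$. For each action $a=(x,y)$ in its support, choose a $g$ attaining the supremum in~\eqref{eq:sens}; we may assume that $g(a)\ne0$. Let $g$ come from the parameters $(i,z,\cdot)$ and $(i',z',\cdot)$, and put $f(x',y')=\alpha(y',z)-\alpha(y',z')$. Since $|\mu|-2\alpha\in[1,2)$ and $f$ is integer-valued, $|g|\ge|f|$ everywhere.

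If $f(a)\ne0$, then $|g(a)|\le40|f(a)|$. The functions $f$ lie in a space of dimension at most $m$. As in~\eqref{eq:compare}, the actions of this kind contribute at most $1600\,m$ to~\eqref{eq:sens}.

If $f(a)=0$, then $y\notin\{z,z'\}$, and $x$ belongs to $X_{ii'}\coloneqq\{x':\xi_i(x')\ne\xi_{i'}(x')\}$. Put $\tau(x')=\min\{1,|\xi_i(x')-\xi_{i'}(x')|\}$, which is at least $1/q$ on $X_{ii'}$. Considering equal and opposite signs separately gives $|g(a)|\le40\tau(x)$. The same cases, together with $|g|\ge|f|$, give $|g(x',y')|\ge\tau(x')$ whenever $y'\ne z$. Consequently,
\[
\frac{g(a)^2}{\|g\|_\nu^2}\le1600\min\left\{\frac1{\nu(\{x\}\times(\cY\setminus\{z\}))},\ \frac{q^2}{\nu(X_{ii'}\times(\cY\setminus\{z\}))}\right\}.
\]
Form $\cY'$ by keeping each element of $\cY$ independently with probability $1/2$, and let $w(X)=\nu(X\times\cY')$. For each such action $a$, we have $y\in\cY'$ and $z\notin\cY'$ with probability $1/4$. So these actions contribute at most $6400$ times the expectation of
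\begin{equation}\label{eq:columns}
\sum_{x:\,w(x)>0}\min\left\{1,\ \max_{i,i':\,x\in X_{ii'}}\frac{q^2w(x)}{w(X_{ii'})}\right\},
\end{equation}
where an empty maximum is zero.

Order the values of $x$ by decreasing $w(x)$. The first $m$ contribute at most $m$ to~\eqref{eq:columns}. Now consider those with ranks in $(k,2k]$, where $k=2^jm$ and $j\ge0$, and let $X$ be the set of the first $k$. A pair that is not close on $X$ has $w(X_{ii'})\ge kw(x)/2$ for each $x$ in this block. All such pairs together therefore account for at most $2q^2$. Each close pair accounts for at most $q^2$, because $\sum_{x\in X_{ii'}}w(x)=w(X_{ii'})$. By (b), the sum~\eqref{eq:columns} is at most $m+Cq^2\log n=O(m)$. Hence $\Lambda_0\le C_0m$ for a universal constant $C_0\ge1$.

\emph{Step 4: the regret.} Consider the modified model in which the mean is $0$ when $y=z$, and run on it the TS policy of the original model. Let $L_{i,z}$ be its likelihood ratio with respect to the zero model, and let $L_z=\frac1M\sum_iL_{i,z}$. Its means are bounded by $20\delta$, so $\bE_0[L_{i,z}^2]\le e^{800T\delta^2}=M$. For $i\ne i'$, we average over the uniform choice of $x$ in each round. Property (a) and Hoeffding's lemma give
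\[
\bE_0[L_{i,z}L_{i',z}]\le\exp\left(\frac{2T\delta^2}{\log M}+\frac{T(800\delta^2)^2}2\right)\le2.
\]
Thus $\bE_0[L_z^2]\le3$.

Let $T_z$ count the rounds in which $y=z$. By~\eqref{eq:count}, the expected value of $T_z$ at the true $z$ is at most $\sqrt3\,Tp^{-5}$ in the modified model. The divergence of the modified joint law of the parameter and the history from the original one is therefore at most
\[
(2p+1)^2\delta^2\cdot\sqrt3\,Tp^{-5}=O(p^{-1}\log p).
\]
By Pinsker's inequality, the expected count in the original model is at most $T/2$ for large $p$. Each round with $y\ne z$ loses at least $p\delta$. The regret is thus at least $p\delta T/2\ge c\,m\sqrt{T\log m}$.

Finally, Bertrand's postulate provides a prime with $C_0p^2\le\Lambda\le4C_0p^2$. For this prime, $T\ge(\Lambda\log\Lambda)^2$ implies $T\ge\log^2M$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case regret of TS over problems of sensitivity at most $\Lambda$, up to universal constants, in the stated range of $\Lambda$ and $T$. Unlike Proposition~\ref{prop:threshold}, Theorem~\ref{thm:lower} makes no claim about other policies.

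\section{Application to Nonlinear and Linear Bandit Problems}

We first consider models that are polynomial in the parameter, up to a link function. They include phase retrieval, low-rank matrix and tensor models, and networks with polynomial activations. The dependence on the action need only be measurable.

\begin{corollary}\label{cor:poly}
Let $\cO\subseteq\bR^d$ and $\mu(a,\theta)=\varphi(f(a,\theta))$, where each $f(a,\cdot)$ is a polynomial of degree at most $k$, with $k\ge1$. Suppose that, for some $s>0$, the difference quotients of $\varphi$ lie in $[s,\kappa s]$ on an interval containing the range of $f$. Put $\Lambda=\kappa^2\binom{d+k}k$. Then one can take $\Gamma\le2\Lambda$, and for every prior, TS satisfies
\[
\Reg\le C\sqrt{\Gamma\,d\,T\log(2k)\log\Lambda}.
\]
\end{corollary}

\begin{proof}
The functions $f(\cdot,\theta)$ lie in the span of the $\binom{d+k}k$ coefficient functions, so~\eqref{eq:compare} gives $\Lambda_0\le\Lambda$. Since $\varphi$ is continuous and increasing, each event $\{\mu(a,\theta)\ge y\}$ is one polynomial inequality of degree at most $k$ in $\theta$. Such a class has VC dimension at most $2d\log_2(12k)$~\cite[Theorem 8.3]{AB99}. The claim follows from Theorem~\ref{thm:main}.
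\end{proof}

For example, suppose that the reward is linear in an unknown $n\times n$ matrix of rank $r$, with $n\ge2$. Then $d=2rn$, $k=2$ and $\Gamma=2n^2$ are valid. The regret is $O(\sqrt{rn^3T\log n})$ on every action set.

For linear bandits, where $\mu(a,\theta)=\langle a,\theta\rangle$ in $\bR^d$, the bound in~\cite[Proposition 3]{GROS25} is $\sqrt{2dT\log\cN(\cA,\|\cdot\|_2,\varepsilon)}+\varepsilon T$. We can keep a covering number of the actions while fixing its resolution, provided that it is taken uniformly over linear maps. Let $\cN^\circ(\cA,\delta)$ be the least $N\ge1$ such that, for every $d\times d$ matrix $L$, the directions $\{La/\|La\|_2:a\in\cA,\ La\ne0\}$ are covered by $N$ balls of radius $\delta$ centered at unit vectors.

\begin{corollary}\label{cor:linear}
For linear bandits in dimension $d\ge2$ and every prior, TS satisfies
\[
\Reg\le C\sqrt{d\,T\log\Big(d\,\cN^\circ\big(\cA,\tfrac1{8\sqrt d}\big)\Big)}.
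\]
\end{corollary}

\begin{proof}
We may take $\Lambda=D=d$ and $\varepsilon=0$. Fix a finite prior $Q$ with mean $\bar\theta$ and covariance $\Sigma$. On its support, write $\Theta=\bar\theta+\Sigma^{1/2}\zeta$ with $\bE_Q\|\zeta\|_2^2\le d$. Put $X=\Sigma^{1/2}A^\star$, so that $\bE_Q\|X\|_2^2=V(Q)$.

Let $\delta=1/(8\sqrt d)$. Form $W'$ from $X$ by moving its direction to the nearest center of the cover and rounding its length down to a multiple of $\delta\sqrt{V(Q)}$. When $X=0$, set $W'=0$. Then
\[
\ent_Q(W')\le\log\cN^\circ(\cA,\delta)+\log\big(e(1+1/\delta)\big),\qquad\bE_Q\|X-W'\|_2^2\le4\delta^2V(Q).
\]
For a prior $P$ on the support of $Q$, let $\bar\zeta=\bE_P[\zeta|W']-\bE_P[\zeta]$. We have
\[
\Delta(P)=\bE_P\langle X,\zeta-\bE_P\zeta\rangle=\bE_P\big\langle X-W',\zeta-\bE_P[\zeta|W']\big\rangle+\bE_P\langle X,\bar\zeta\rangle.
\]
The first term is at most $\ell'(P)\coloneqq\sqrt{\bE_P\|X-W'\|_2^2\;\bE_P\|\zeta\|_2^2}$. This function is concave, and $\ell'(Q)\le\sqrt{V(Q)}/4$. With $G=\bE_P[XX^\top]$, the Cauchy--Schwarz inequality bounds the second term by $\sqrt{d\,\bE_P[\bar\zeta^\top G\bar\zeta]}$. By~\eqref{eq:varinfo}, this is at most $2\sqrt{d\,\mi_P(W')}$.

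Now take $\Psi=\Delta+\Psi_0$ and $\ell=\ell'+\ell_0$, with $\Psi_0$, $\ell_0$ and $W$ as in~\eqref{eq:Psi0}. Then $\ell(Q)\le\Psi(Q)/4$, $\ent_Q(W)\le Cd\log d$, and
\[
\Psi(P)\le\ell(P)+2\sqrt{d\,\mi_P(W')}+8\sqrt{\mi_P(W)}.
\]
Theorem~\ref{thm:relative} with two statistics completes the proof.
\end{proof}

If $\cA$ lies in a union of $K$ subspaces of dimension $s\ge1$, then $\cN^\circ(\cA,\delta)\le K(3/\delta)^s$, and the regret is $O(\sqrt{dT(\log K+s\log d)})$. For $s$-sparse actions this is $O(\sqrt{sdT\log d})$. It is smaller than the general optimal rate $d\sqrt T$ of~\cite{Wang} when $s\log d=o(d)$. For unstructured action sets, our bound exceeds that rate by a factor $\sqrt{\log d}$.

\section{Conclusion}

In this paper, we showed that the rate-distortion analysis of Thompson Sampling does not need a resolution tied to the horizon. It is enough to reduce the current uncertainty by a constant factor, with a new statistic each time the number of rounds doubles. This gives $O(\sqrt T)$ Bayesian regret for every prior on every reward class of finite total sensitivity, and identifies $\Lambda\sqrt{T\log\Lambda}$ as the exact worst-case order. We do not know whether the term $\min\{D,\Lambda\log\Lambda\}$ in~\eqref{eq:mainA} can be reduced to $\min\{D,\Lambda\}$ when $\Gamma$ is much smaller than $\Lambda$.

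\end{document}
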